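\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cP}{\mathcal P}
\newcommand{\dirac}{\delta_{\{0\}}}
\newcommand{\erfc}{\operatorname{erfc}}

\title{Recovering the volatility of a one-dimensional diffusion from finite-maturity exercise boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For an employee stock option (ESO) with a minimum guarantee and a finite maturity, we show that the two exercise boundaries determine the volatility of a time-homogeneous diffusion on the interval that they sweep. The drift is known and makes waiting costly on both sides of the guarantee. The volatility is measurable, locally bounded above and below, and H\"older continuous at the guarantee level. For driftless regular diffusions, with sticky points allowed, we characterize the pairs of curves that occur as exercise boundaries. For an American put with positive drift at the strike, with or without a barrier, we obtain a one-sided identification theorem under the same regularity assumptions.
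\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion on a filtered probability space, let $r>0$ be the interest rate, and let the price $X$, with values in $\mathcal I\triangleq(0,\infty)$, solve
\begin{equation}\label{sde}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t .
\end{equation}
The following is assumed unless we say otherwise.

\medskip\noindent{\bf Assumption A.}
\begin{enumerate}
\item[(i)] $\mu$ is locally Lipschitz, $\sigma>0$ is measurable, $\sigma$ and $1/\sigma$ are locally bounded, and $|\mu(x)|+\sigma(x)\le C(1+x)$.
\item[(ii)] $\theta(x)\triangleq rx-\mu(x)$ is non-decreasing.
\item[(iii)] $0$ is a natural boundary.
\end{enumerate}
Then \eqref{sde} has a weak solution, unique in law, and $\infty$ is also natural.

We study two contracts, with $t$ denoting the time to maturity. The first is an ESO with strike $K$ and minimum guarantee $l$:
\begin{equation}\label{eso}
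V(t,x)=\sup_{\tau\le t}E_x\big[e^{-r\tau}(\max\{l,X_\tau\}-K)\big],\qquad l>K>0,\quad \theta(l)>rK .
\end{equation}
The second is an American put that is knocked out at the hitting time $\tau_d$ of a barrier $d$:
\begin{equation}\label{put}
V(t,x)=\sup_{\tau\le t}E_x\big[e^{-r\tau}(q-X_\tau)^+1_{\{\tau<\tau_d\}}\big],\qquad 0<q<d\le\infty,\quad \mu(q)>0 .
\end{equation}
The conditions on $\theta(l)$ and $\mu(q)$ are in force throughout. They say that waiting is costly on both sides of $l$, and below $q$, respectively.

The perpetual versions were solved for geometric Brownian motion in \cite{GS} and \cite{KWa}. Huang and Song \cite{HS} solved them for general diffusions with $\theta$ non-decreasing, by the method of \cite{DK}. Under convexity assumptions they found the shape of the continuation region, and showed that for the ESO it grows with the volatility. A perpetual exercise policy consists of at most two numbers, so it can say little about $\sigma$. With a finite maturity the policy for \eqref{eso} is a pair of curves $b_-(t)<l<b_+(t)$. We ask how much of the diffusion these curves reveal, and which curves can occur. The first question is natural for an ESO, which has no market price and is observed only through its exercise. Our answers are as follows.

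\begin{enumerate}
\item If $\mu$ is known and $\sigma$ is H\"older continuous at the single point $l$, then the boundaries on $(0,T]$ determine $\sigma$ almost everywhere on $(b_-(T),b_+(T))$. Hence they determine the price (Theorem \ref{main}).
\item Curves $b_-<l<b_+$ are the exercise boundaries of some driftless regular diffusion, possibly with sticky points, if and only if they are continuous, move monotonically away from $l$, start at $l$, and satisfy $\int_0^Tdt/|b_\pm(t)-l|<\infty$ (Theorem \ref{char}).
\item For the put, let $\mu$ be known and $\sigma$ be H\"older continuous at $q$. Given the boundary $b$ on $(0,T]$, the volatility on either of the intervals $(b(T),q)$ and $(q,d)$ determines it on the other, however small $T$ is (Theorem \ref{putthm}).
\end{enumerate}

The closest earlier results use a continuum of perpetual contracts. Alfonsi and Jourdain \cite{AJ} recover a continuous volatility from the perpetual exercise level as a function of the strike, and describe the functions that occur. Ekstr\"om and Hobson \cite{EH} and Hobson and Klimmek \cite{HK} construct diffusions from families of perpetual values. These works rest on closed formulae, which are not available at finite maturity. For a finite horizon and a \emph{given} diffusion, Kruse and Strack \cite{KS} find a time-dependent payment that makes a prescribed boundary optimal. Also for a given diffusion, McConnell \cite{M} and De Angelis \cite{DA} relate two-sided stopping boundaries to the Stefan problem and to Rost's embedding. In \cite{CL} a coefficient of a parabolic obstacle problem is recovered from Dirichlet-to-Neumann data. We know of no earlier result that recovers a volatility function from the boundaries of one contract.

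If two models have the same boundaries, the difference of their prices solves a linear equation with zero Cauchy data on those boundaries. Away from maturity, this allows equality of the volatilities to be propagated outwards. The difficulty is to start at $t=0$, where the gamma blows up and the difference of the volatilities may change sign infinitely often. We magnify a layer of width $\sqrt{t/\log(1/t)}$ around the boundary. There the price becomes a travelling wave, and the problem reduces to a Liouville theorem.

Section 2 collects what we need about the direct problem. Sections 3 and 4 treat identification and the possible boundaries for the ESO. Section 5 treats the put.

\section{Some preliminaries on the value function and the boundaries}

Both rewards $g$ are piecewise affine, and $g'$ jumps by $1$ at a single kink, $l$ or $q$. \emph{In this section, and in all lemmas and proofs, we translate the state space so that the kink is at $0$.} Put
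\[
a=\tfrac12\sigma^2,\qquad u=V-g,\qquad f=rg-\mu g',\qquad \cP=\partial_t-a\,\partial_{xx}-\mu\,\partial_x+r .
\]
Let $\tau_y$ be the hitting time of $y$, and let $A$ be half the semimartingale local time of $X$ at $0$. By the It\^o--Tanaka formula,
\begin{equation}\label{prem}
u(t,x)=\sup_{\tau\le t}E_x\int_0^\tau e^{-rs}\big(dA_s-f(X_s)\,ds\big),
\end{equation}
where $X$ is killed at the barrier in the case of the put. The first time at which $u(t-s,X_s)=0$ is optimal \cite{PS}.

Call a side of the kink \emph{active} if $f$ is bounded below there by a positive constant. For the ESO both sides are active, since $f=r(l-K)$ on the left and $f\ge\theta(l)-rK$ on the right. For the put, $f\ge\mu(q)$ on the left and $f=0$ on the right. Statements about an active side are written for the right side, with $b=b_+$ and $f_+=f(0+)$. The left side follows by reflection. The letters $c,C$ denote positive constants, and $Q_\delta=(-\delta^2,0]\times(-\delta,\delta)$.

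In the variable $y=\int dx/a$ we have $a\partial_{xx}=\partial_y(a^{-1}\partial_y)$. So the theory of divergence form equations with measurable coefficients \cite{LSU,Li} applies to $\cP$. We use four facts.

\begin{enumerate}
\item[(P1)] The maximum principle holds for bounded continuous weak subsolutions. The domain may be unbounded on the right, because $\infty$ is inaccessible. In particular, suppose that $Y(0,\cdot)=0$, that $\cP Y$ is non-negative and non-decreasing in $t$, and that $Y$ is non-decreasing in $t$ at the finite ends of the space interval. Then $Y$ is non-decreasing in $t$, as one sees from $Y(t,x)-Y((t-\delta)^+,x)$.
\item[(P2)] Harnack's inequality holds. A non-negative subsolution is locally bounded by its $L^p$ mean, for any $p>0$. An interior H\"older norm of $\phi$ is bounded by $C(\|\phi\|_{L^2}+\sup_t\|\cP\phi(t,\cdot)\|_{L^1})$, since such a right-hand side is the space derivative of a bounded function.
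\item[(P3)] Multiplying $\cP\phi$ by $\phi_t/a$ gives the usual $W^{1,2}_2$ estimates, valid up to $t=0$ for $H^1$ initial data. If $\cP\phi=0$ in $Q_\delta$, then $\cP\phi_t=0$ and $|\phi_t(0,0)|\le C\delta^{-2}\sup|\phi|$.
\item[(P4)] Let $a\ge1/\Lambda$, $|\mu|\le\Lambda$, $\Lambda\ge1$ and $\delta\le1/(2\Lambda^2)$. On the closure of $Q_\delta\cap\{x<0\}$, let $\phi\le M$ be continuous, with $\phi(\cdot,0)\le0$ and $\cP\phi\le M/\delta^2$ on $\{\phi>0\}$. Then $\phi(0,x)\le4\Lambda M|x|/\delta$. Indeed, $\phi\le M[2\Lambda(2z-z^2)-t/\delta^2]$ with $z=|x|/\delta$.
\end{enumerate}

\begin{lemma}\label{verif}
Let $v\ge0$ be bounded and continuous for $t\le T$. Let $\chi$ be measurable, with $0\le\chi\le1$ and $\chi=1$ on $\{v>0\}$. If
\begin{equation}\label{rep}
v(t,x)=E_x\int_0^te^{-rs}\big(dA_s-\chi(t-s,X_s)f(X_s)\,ds\big)
\end{equation}
for all $x$ and $t\le T$, then $v=u$ for $t\le T$. This remains true if $X$ is killed on leaving an interval.
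\end{lemma}

\begin{proof}
By the Markov property, $e^{-rs}v(t-s,X_s)$ plus the integral in \eqref{rep} up to time $s$ is a martingale. Since $v,f\ge0$ and $\chi\le1$, optional stopping gives $v\ge u$. Stopping at the first zero of $v(t-s,X_s)$ gives equality.
\end{proof}

\begin{proposition}\label{struct}
The function $u$ is continuous and non-decreasing in $t$, and $u+x^+$ is locally in $W^{1,2}_2$, up to $t=0$. Moreover
\begin{equation}\label{obst}
\cP u=-f1_D\ \text{ a.e.},\qquad D\triangleq\{u>0\}=\{t>0,\ b_-(t)<x<b_+(t)\},
\end{equation}
with $b_-<0<b_+$. On an active side, $|b_\pm|$ is non-decreasing and $b_\pm(t)$ is an interior point of the state space. For the put, $b_+$ is the barrier.
\end{proposition}

\begin{proof}
On a compact interval, solve $\cP v=-f\min\{1,v^+/\varepsilon\}$ a.e., with $v+x^+\in W^{1,2}_2$ and zero initial and boundary values. The solutions are non-negative by (P1), and the $W^{1,2}_2$ bound is uniform in $\varepsilon$. A subsequence therefore converges uniformly to a solution of $\cP v=-f\chi$, with $\chi$ as in Lemma \ref{verif}. The It\^o--Tanaka and It\^o--Krylov \cite{Kr} formulae give \eqref{rep}, so $v$ is the premium for the killed process. As the interval expands, these functions increase to $u$. The local estimates then give the stated regularity, and $\cP u=-f$ on $D$. On $\{u=0\}$ the derivatives of $u$ vanish a.e.

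Since $E_0A_t\ge c\sqrt t$ for small $t$, we have $u(t,0)>0$ for all $t>0$. If $u(t,x_0)=0$ and $x>x_0>0$, then a path from $x$ only incurs costs before $\tau_{x_0}$, so $u(t,x)=0$. This gives the form of $D$. On the right side of the put, $u>0$ because waiting for $\tau_0$ is free.

Finally, suppose that $u(T,\cdot)>0$ on the whole of an active side. For the horizon $T+1$, the optimal time from that side is then at least $1\wedge\tau_0$. Hence
\[
0<u(T+1,x)\le CP_x(\tau_0\le T+1)-cE_x[1\wedge\tau_0].
\]
This fails as $x$ approaches the natural boundary, where $\tau_0\to\infty$ in probability.
\end{proof}

Fix $T$ and an open interval $J\ni0$. On an active side its endpoint is an interior point of the state space beyond $b_\pm(T)$. For the put its right endpoint is the barrier. Let $Z(t,x)=E_x\int_0^te^{-rs}dA_s$, with $X$ killed on leaving $J$. Then $\cP(Z-u)=f1_D$, and (P1) gives
\begin{equation}\label{Z}
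0\le Z-u\le Ct,\qquad 0\le u_t\le Z_t\qquad\text{on }(0,T]\times J .
\end{equation}
The function $Z_t$ is a continuous solution of $\cP\phi=0$ for $t>0$. So is $u_t$ in $D$, including across $x=0$. Since $u(t,0)>u(0,0)$ for every $t>0$, Harnack's inequality shows that $u_t>0$ in $D$. The quantity that multiplies a change of volatility is
\[
R\triangleq u_t+f+ru-\mu u_x,\qquad\text{which equals }au_{xx}\text{ a.e. in }D .
\]

We study a boundary point through the rescaling
\begin{equation}\label{scale}
(s,y)\mapsto\rho^{-2}u\big(t+\rho^2s,\ b(t)+\rho y\big).
\end{equation}
It preserves \eqref{obst} and the values of $a,f,u_t,R$, and it replaces $\mu,r$ by $\rho\mu,\rho^2r$. For $\Lambda\ge2$, call a solution of $\cP u=-f1_{\{u>0\}}$ on $Q_1$ \emph{$\Lambda$-normalized} if $\mu$ and $f$ are continuous,
\[
\Lambda^{-1}\le a,f\le\Lambda,\qquad |\mu|,r\le\Lambda,\qquad 0\le u,u_t\le\Lambda,
\]
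and $\Omega\triangleq\{u>0\}=\{x<b(t)\}$ with $b$ non-decreasing and $b(0)=0$. Call it \emph{non-degenerate} if, in addition, $(t,-\frac12)\in\Omega$ and $u_t(t,-\frac12)\ge1/\Lambda$ for $-1/\Lambda\le t\le0$.

\begin{lemma}\label{local}
Let $u$ be $\Lambda$-normalized. The constants below depend only on $\Lambda$.
\begin{enumerate}
\item[(i)] For $t>-\frac12$ and $x\ge-\frac12$, we have $u_t\le C(b(t)-x)^+$, and $b\vee(-\frac12)$ is $C$-Lipschitz.
\item[(ii)] If $u$ is non-degenerate, there is $\delta_*>0$ such that in $\Omega\cap Q_{\delta_*}$
\[
u_t\ge c(b(t)-x),\qquad b'\ge c,\qquad |R|+|R_t|\le C .
\]
Moreover $R$ is continuous up to the curve $x=b(t)$, where it equals $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The quotient $(u(t,x)-u(t-\delta,x))/\delta$ is a subsolution. It is at most $\Lambda$ and vanishes for $x\ge b(t)$. So (P4) gives the bound on $u_t$. In $\Omega$, the expression $au_{xx}+\mu u_x=f+u_t+ru$ lies between two positive constants. Integrating from $b(t)$, where $u=u_x=0$, gives
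\begin{equation}\label{quad}
c(b(t)-x)^2\le u(t,x)\le C(b(t)-x)^2\qquad\text{in }\Omega .
\end{equation}
For $t'<t$ and $x=b(t')\vee(-\frac12)$, we also have $u(t,x)\le C(t-t')(b(t)-x)^+$. The Lipschitz bound follows.

(ii) Write $p=u_t$. Fix $t_1>-1/(2\Lambda)$ and a number $M\ge2\Lambda$ larger than the Lipschitz constant. Put $z=b(t_1)-M(t_1-t)-x$. The triangle $\{z>0,\ x>-\frac12,\ t\le t_1\}$ lies in $\Omega$. For large $k$ and small $\varepsilon$, the function $\varepsilon(e^{kz}-1)$ is a subsolution lying below $p$ on the two lateral sides. Hence $p(t_1,x)\ge c(b(t_1)-x)$.

For $t'<t$ near $0$, take a small $\Delta>b(t)-b(t')$ and $x=b(t')-\Delta$. The last bound and \eqref{quad} give $c\Delta(t-t')\le u(t,x)\le C\Delta^2$. Thus $b'\ge c$.

A backward cylinder with vertex $(t,x)$ and radius $c(b(t)-x)$ lies in $\Omega$. So (i) and (P3) give $|p_t|\le C/(b(t)-x)$. The quotient $\zeta=(p(t,x)-p(t-\delta,x))/\delta$ solves $\cP\zeta=0$ for $x<b(t-\delta)$, and there $|\zeta|\le C/(b(t-\delta)-x)$. On the curve $x=b(t-\delta)$, part (i) gives $|\zeta|\le C_0$. Therefore $(|\zeta|-C_0-1)^+$, extended by zero, is a subsolution with bounded $L^{1/2}$ mean. By (P2), $p_t$ is bounded near the origin. The equation $\cP p=0$ then bounds $p_x$, and hence $R_t=p_t+rp-\mu p_x$. Finally, $u_x$ is continuous because $u_{xx}$ is bounded, and $u,u_x,u_t$ vanish on the curve.
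\end{proof}

\begin{remark}\label{fixed}
Let $t_1>0$ and fix a small $\rho$. By \eqref{Z}, the rescalings \eqref{scale} with $t\in[t_1,T]$ are $\Lambda$-normalized for a common $\Lambda$. By (i), $b$ is Lipschitz on $[t_1,T]$ and $u_t$ is continuous across the boundary. Since $u_t>0$ in $D$, the rescalings are all non-degenerate once $\Lambda$ is increased. In particular $b'\ge c$ on $[t_1,T]$.
\end{remark}

Near maturity we need one more hypothesis:
\begin{equation}\tag{H}
|\sigma(x)-\sigma(0)|\le C|x|^\alpha\quad\text{near the kink, for some }\alpha\in(0,1].
\end{equation}
A linear change of time makes $a(0)=1$. Fix $\beta\in(0,\alpha/2)$ and put
\[
\xi=\frac{x}{2\sqrt t},\quad \Gamma=\frac{e^{-\xi^2}}{\sqrt{4\pi t}},\quad U=\int_0^t\Gamma(s,x)\,ds,\quad L=\frac12\log\frac1t,\quad \rho(t)=\sqrt{t/L}.
\]
For each $\gamma\in(0,1]$ we have, uniformly on $J$ as $t\to0$,
\begin{equation}\label{err}
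\big(|a-1|+\sqrt t\,|\mu|+t\big)(1+\xi^2)\,\Gamma^\gamma=o\big(t^\beta\Gamma^\gamma+t^3\big).
\end{equation}
Indeed, for $|x|\le t^{1/2-\varepsilon}$ with $\varepsilon$ small this follows from (H). Elsewhere the left side is smaller than any power of $t$. Consequently
\begin{equation}\label{PG}
\cP\Gamma^\gamma=\gamma(1-\gamma)\frac{\xi^2}{t}\Gamma^\gamma+o\big(t^{\beta-1}\Gamma^\gamma+t^2\big).
\end{equation}

Part (i) below is known for the Black--Scholes put \cite{BB,CC}; see \cite{Ch} for leading-order results with local volatility. We need it for measurable $\sigma$, together with the estimate (ii).

\begin{proposition}\label{short}
Assume (H) and $a(0)=1$. On an active side, the following hold as $t\to0$.
\begin{enumerate}
\item[(i)] $\Gamma(t,b(t))\to f_+$. In particular $b(t)^2\sim2t\log(1/t)$.
\item[(ii)] $|u_t+f-\Gamma|+|R-\Gamma|\le Ct^\beta\Gamma+o(1)\Gamma^{1/4}$, uniformly for $0<x<b(t)$.
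\item[(iii)] With $\rho=\rho(t)$, the rescalings \eqref{scale} are $\Lambda$-normalized and non-degenerate for a common $\Lambda$. Locally uniformly in $(s,y)$, the boundary tends to $y=s$, $\Gamma$ tends to $f_+e^{s-y}$, and so does $R$ inside $D$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1.} Let $\Gamma_\pm=(1\pm t^\beta)\Gamma\pm t$. For small $t$, \eqref{PG} gives $\pm\cP\Gamma_\pm\ge0$, and $\pm\Gamma_\pm\ge0$ at the ends of $J$. In $Y=\pm(\int_0^t\Gamma_\pm ds-Z)$ the kinks at $0$ cancel, and $\cP Y=\pm\int_0^t\cP\Gamma_\pm ds$ weakly. By (P1), $Y$ is non-decreasing in $t$, that is,
\begin{equation}\label{Zt}
|Z_t-\Gamma|\le t^\beta\Gamma+t .
\end{equation}
Together with \eqref{Z}, this gives $u(t,0)\sim U(t,0)$.

{\bf Step 2.} For $x\ge0$ we have $U=\sqrt t\int_\xi^\infty\erfc$. Hence $U\asymp t\Gamma/(1+\xi^2)$ and $t(U_x/U)^2=\xi^2+O(1)$. Also $U\sim t\Gamma/\xi^2$ as $\xi\to\infty$. For small $\varepsilon\ne0$, define
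\[
W=(1+\varepsilon+t^\beta\operatorname{sgn}\varepsilon)U,\qquad \kappa=(1-\varepsilon)f_+\frac tL,\qquad F=\Big(W-\kappa-\kappa\log\frac W\kappa\Big)1_{\{W>\kappa\}} .
\]
The function $F$ is locally $C^{1,1}$ for $t,x>0$. On $\{W>\kappa\}$,
\[
\cP F=\Big(1-\frac\kappa W\Big)\cP W-a\kappa\Big(\frac{U_x}U\Big)^2-(\kappa'+r\kappa)\log\frac W\kappa .
\]
On that set $\xi^2\le2L$ and $\log(W/\kappa)=L-\xi^2+O(\log L)$. Since $\kappa'\sim\kappa/t$, the last two terms add up to $-(1-\varepsilon)f_++o(1)$. On the same set $|\cP U|\le C(tL)^{\alpha/2}\Gamma=o(t^{\beta-1}U)$, so $\cP W$ has the sign of $\varepsilon$. Finally, $F(t,0)\sim(1+\varepsilon)u(t,0)$.

Let $t$ be small. If $\varepsilon>0$, then $\cP F\ge-f=\cP u$ on $\{u>F\}$, so $u\le F$ on $J\cap\{x>0\}$. If $\varepsilon<0$, then $\cP F\le-f\le\cP u$ on $\{F>u\}$, so $F\le u$. Comparing the positivity sets and letting $\varepsilon\to0$ gives $U(t,b(t))\sim f_+t/L$. At $x=b(t)$ this forces $\xi^2\sim L$, and then $\Gamma\sim\xi^2U/t\to f_+$. This proves (i). In particular, on an active side $\Gamma\ge c$ in $D$ and $\Gamma\le C$ outside $D$.

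{\bf Step 3.} The function $\omega=Z_t-u_t\ge0$ is continuous for $t>0$ and solves $\cP\omega=0$ in $D$. Outside $D$ it is at most a constant $C_0$, by \eqref{Zt}. So $(\omega-C_0-1)^+$ is a subsolution. By \eqref{Z}, its mean over a backward cylinder of radius $\sqrt t/2$ with vertex at time $t$ is bounded. By (P2), $\omega$ is bounded near the origin.

Thus $\tilde\omega=\omega-e^{-rt}f_+$ is a bounded solution in $\{0<x<b(t)\}$. It tends to $0$ along the boundary, by (i) and \eqref{Zt}. Given $\varepsilon>0$, choose $M$ with $\varepsilon M^{1/4}\ge\sup|\tilde\omega|$. On the set $\{0<x<b(t),\ \Gamma<M\}$ we have $\xi^2\ge L-C$. So \eqref{PG} shows that, for small $t$, the function $(\varepsilon+\varepsilon'/t)\Gamma^{1/4}$ is a supersolution there for every $\varepsilon'>0$. It dominates $|\tilde\omega|$ on the lateral boundary and near $t=0$. Letting $\varepsilon'\to0$, we get $|\tilde\omega|\le\varepsilon\Gamma^{1/4}$ for $0<x<b(t)$ and small $t$. With \eqref{Zt}, this proves (ii) for $u_t+f$.

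Now $0\le u_t+f+ru\le C\Gamma$ in $D$, and $\Gamma$ decreases in $x>0$. Integrating \eqref{obst} from $b(t)$ gives $u+|u_x|\le Cb(t)\Gamma\le t^\beta\Gamma$. This proves (ii) for $R$.

For (iii), note that $b(t)\sim2t/\rho$ and $\rho^2/t\to0$. Expanding $\log\Gamma$ gives the limit of $\Gamma$. The limits of the boundary and of $R$ follow from (i) and (ii), and likewise $u_t\to f_+(e^{s-y}-1)^+$. On $Q_1$ we also have $u\le2U\le C\rho^2$. These facts give a common $\Lambda$.
\end{proof}

\section{On recovering the volatility from an ESO}

The first lemma says that a source $h(x)R$ can be read off at the boundary from the solution that it generates.

\begin{lemma}\label{stab}
Let $u$ be $\Lambda$-normalized and non-degenerate. Let $\cP_2$ be $\cP$ with $a$ replaced by $a_2(x)\in[\Lambda^{-1},\Lambda]$. Suppose that $w\in W^{1,2}_2(Q_1)$ vanishes outside $\Omega$ and
\[
\cP_2w=h(x)R\,1_\Omega,\qquad |h|\le1\text{ for }x<0,\qquad |w|\le\eta\le1 .
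\]
If $0$ is a Lebesgue point of $h/a_2$, then $|h(0)|\le C\eta^\gamma$. The constants $C,\gamma>0$ depend only on $\Lambda$.
\end{lemma}

\begin{proof}
We work in a sufficiently small cylinder, of size depending only on $\Lambda$. By (P3), $w_t$ is bounded in $L^2$. The time difference quotients of $hR1_\Omega$ are bounded in $L^\infty_tL^1_x$, because $R$, $R_t$ and $b'$ are bounded. By (P2), $w_t$ has a bounded H\"older norm, across the boundary. Interpolating with $|w|\le\eta$ gives $|w_t|\le C\eta^{2\gamma}$ for some $\gamma>0$.

The function $w_t$ vanishes outside $\Omega$ and satisfies $|\cP_2w_t|=|hR_t|\le C$ in $\Omega$. Apply (P4) to $\pm w_t$ at each boundary point, with $\delta=c\eta^\gamma$. This gives $|w_t|\le C\eta^\gamma(b(t)-x)^+$ near the origin. Since $b'\ge c$, integration in $t$ yields $|w(0,x)|\le C\eta^\gamma x^2$ for small $x<0$.

In $\Omega$ we have $a_2w_{xx}=w_t+rw-\mu w_x-hR$. The functions $w,w_x,w_t,R$ are continuous up to the boundary, so this also holds at $t=0$. Integrating twice from $x=0$ gives
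\[
w(0,x)=-\frac{f(0)h(0)}{2a_2(0)}\,x^2+o(x^2)\qquad\text{as }x\uparrow0,
\]
and the claim follows.
\end{proof}

The second lemma is a Liouville theorem for the travelling wave. The device of dividing by the known factor of the source and differencing in time is borrowed from Bukhgeim and Klibanov \cite{BK}.

\begin{lemma}\label{liou}
Let $w$ be continuous and locally $W^{1,2}_2$ on $\{s\le0\}\times\mathbb R$, with $w=0$ for $y\ge s$. Suppose that
\[
w_s-w_{yy}=h(y)e^{s-y}1_{\{y<s\}},\qquad |w(s,y)-e^sk(y)|\le Ce^{(s-y)/2},
\]
for some bounded $h$ and some function $k$. Then $w\equiv0$.
\end{lemma}

\begin{proof}
Taking $s=y$ gives $|k(y)|\le Ce^{-y}$ for $y\le0$, so $|w|\le Ce^{s-y}$. By interior estimates for the heat equation, $w_y$ is uniformly $\frac12$-H\"older in $y$ near the line $y=s$, on which it vanishes. Hence $|w(s,s-\delta)|\le C\delta^{3/2}$ for $\delta\le1$.

Let $\phi=e^{y-s}w$ and $\mathcal K=\partial_s-\partial_{yy}+2\partial_y$. Then $\mathcal K\phi=h(y)$ for $y<s$. Thus $\zeta(s,y)=\phi(s,y)-\phi(s-\delta,y)$ solves $\mathcal K\zeta=0$ for $y<s-\delta$. The term involving $k$ cancels in $\zeta$, so $|\zeta|\le Ce^{(y-s)/2}$. On $y=s-\delta$ we have $|\zeta|\le C\delta^{3/2}$. The function $e^{(y-s)/2-(s-s_0)/4}$ is annihilated by $\mathcal K$, so the maximum principle on $s_0<s\le0$ gives
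\[
|\zeta|\le C\delta^{3/2}+Ce^{(y-s)/2-(s-s_0)/4}.
\]
Letting $s_0\to-\infty$, we get $|\zeta|\le C\delta^{3/2}$. For $y<s$, take $\delta=(s-y)/n$ and sum $n$ increments, starting from $\phi(y,y)=0$. This gives $|\phi(s,y)|\le Cn\delta^{3/2}\to0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Consider the ESO \eqref{eso} in two models with the same drift $\mu$. Let the volatilities $\sigma_1,\sigma_2$ satisfy Assumption A, and (H) at $l$. For each $T>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] The exercise boundaries agree: $b^1_\pm(t)=b^2_\pm(t)$ for $0<t\le T$.
\item[(ii)] $\sigma_1=\sigma_2$ a.e. on $(b^1_-(T),b^1_+(T))$.
\item[(iii)] $V_1=V_2$ on $[0,T]\times\mathcal I$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (ii) holds, then $u_1$ satisfies \eqref{obst} for the second model. So It\^o's formula and Lemma \ref{verif} give (iii). Clearly (iii) implies (i). We show in four steps that (i) implies (ii).

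{\bf Step 1.} By Proposition \ref{short}(i), $b(t)^2\sim2a_i(0)\,t\log(1/t)$ for $i=1,2$. So $a_1(0)=a_2(0)$, and we normalize this value to $1$. Let $R$ belong to the first model, and put $w=u_1-u_2$ and $h=1-a_2/a_1$. The kinks cancel in $w$, and \eqref{obst} gives
\begin{equation}\label{lin}
\cP_2w=h(x)R\,1_D\quad\text{on }(0,T)\times J,\qquad w=0\quad\text{outside }D .
\end{equation}
Let $N(t)$ be the essential supremum of $|h|$ on $(b_-(t),b_+(t))$. We must show that $N(T)=0$.

{\bf Step 2.} We compare $w$ with an explicit function. Fix a small $t_*$ and write $N=N(t_*)$. In this step and the next, set $h=0$ outside $(b_-(t_*),b_+(t_*))$. This does not affect \eqref{lin} for $t\le t_*$. All constants will be independent of $t_*$. Define
\[
H(t,z)=\tfrac14\erfc\frac z{2\sqrt t},\qquad w_0(t,x)=\int h(z)\,H(t,|x-z|+|z|)\,dz .
\]
Laplace transforms show that $H(t,|x-z|+|z|)=\int_0^t\Gamma(t-s,x-z)\Gamma(s,z)\,ds$. Hence $(\partial_t-\partial_{xx})w_0=h\Gamma$ and $|w_0|\le Nt\Gamma$. From $H_t=z\Gamma/(4t)$ and $H_z=-\Gamma/2$ we obtain
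\[
|\partial_tw_0|+|\partial_{xx}w_0|+t^{-1/2}|\partial_xw_0|\le CN(1+\xi^2)\Gamma .
\]
By \eqref{err}, it follows that $|\cP_2w_0-h\Gamma|\le N(t^\beta\Gamma+t)$. On the active sides, use Proposition \ref{short}(ii) and $\Gamma\ge c$ in $D$, and use $\Gamma\le C$ outside $D$. This gives
\[
|\cP_2(w-w_0)|\le CN\big(\min\{\Gamma,\Gamma^{1/4}\}+t^\beta\Gamma+t\big).
\]
On the other hand, \eqref{PG} gives
\[
\cP_2\Big(\frac tL\Gamma^{1/2}+t^{1+\beta}\Gamma+t^2\Big)\ge c\Big(\frac{1+\xi^2}L\,\Gamma^{1/2}+t^\beta\Gamma+t\Big).
\]
We have $\min\{\Gamma,\Gamma^{1/4}\}\le2(1+\xi^2)\Gamma^{1/2}/L$. This is clear if $\xi^2\ge L/2$. Otherwise $\Gamma\ge ct^{-1/4}$, so that $\Gamma^{1/4}\ge L$. Also $w-w_0$ vanishes at $t=0$ and is at most $Nt^2$ in modulus at the ends of $J$. The maximum principle now yields
\begin{equation}\label{close}
|w-w_0|\le CN\big(\rho(t)^2\,\Gamma^{1/2}+t^{1+\beta}\Gamma+t^2\big),\qquad t\le t_* .
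\end{equation}

{\bf Step 3.} Let $t_n\to0$ with $N_n=N(t_n)>0$. Put $\rho_n=\rho(t_n)$, $x_n=b(t_n)$ and
\[
w^n(s,y)=\frac{w(t_n+\rho_n^2s,\ x_n+\rho_ny)}{\rho_n^2N_n},\qquad s\le0 .
\]
We claim that $w^n\to0$ uniformly on $Q_1$. It suffices to find a subsequence with this property.

Rescale $w_0$ in the same way, with $t_*=t_n$. By \eqref{close} and Proposition \ref{short}(iii),
\begin{equation}\label{close2}
|w^n-w^n_0|\le Ce^{(s-y)/2}+o(1)\qquad\text{locally uniformly.}
\end{equation}
Put $h_n(y)=h(x_n+\rho_ny)/N_n$, $\tilde h_n(z)=h(-\rho_nz)/N_n$ and $M_n=(\rho_nN_n)^{-1}\int_0^{x_n}h$. Let $H_n(s,y)=\rho_n^{-1}H(t_n+\rho_n^2s,x_n+\rho_ny)$. Splitting the integral that defines $w_0$ at $0$ and at $x$ gives
\[
w_0^n(s,y)=H_n(s,y)\Big(M_n+\int_0^yh_n\Big)+\int_0^\infty\big(h_n(y+z)+\tilde h_n(z)\big)H_n(s,y+2z)\,dz .
\]
The asymptotics of $\erfc$ give $H_n\to\frac12f_+e^{s-y}$ locally uniformly. The inequality $\erfc(\xi+\eta)\le e^{-2\xi\eta}\erfc\xi$, valid for $\xi,\eta\ge0$, gives $H_n(s,y)\le Ce^{-y/2}$ for $y\ge0$ and bounded $s$.

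Since $w^n(0,0)=0$, \eqref{close2} shows that $w_0^n(0,0)$ is bounded. Hence $M_n$ is bounded. Pass to a subsequence along which $M_n$ converges and $h_n,\tilde h_n$ converge weakly$^*$ in $L^\infty$. Then $w_0^n$ is locally bounded and converges to a function of the form $e^sk(y)$.

By \eqref{close2}, $w^n$ is locally bounded too. By \eqref{lin}, (P2) and (P3), a further subsequence converges locally uniformly, and weakly in $W^{1,2}_{2,\mathrm{loc}}$. By Proposition \ref{short}(iii), the limit vanishes for $y\ge s$ and solves the heat equation with source $f_+h_\infty(y)e^{s-y}1_{\{y<s\}}$, where $h_\infty=\lim h_n$. In view of \eqref{close2}, Lemma \ref{liou} shows that the limit is zero. This proves the claim.

{\bf Step 4.} By Step 3 and Lemma \ref{stab}, applied on each active side, there is $t_0>0$ with the following property. If $t\le t_0$ and $b_\pm(t)$ is a Lebesgue point of $h/a_2$, then $|h(b_\pm(t))|\le N(t)/2$. (This is immediate when $N(t)=0$.) The boundaries are continuous and start at $0$, so these points cover almost all of the interval swept up to time $t_0$. Hence $N(t_0)\le N(t_0)/2$, that is, $N(t_0)=0$.

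Let $t_1=\sup\{t\le T:N(t)=0\}>0$. Then $N(t_1)=0$ by continuity of the boundaries. Suppose that $t_1<T$, and let $t\in(t_1,T]$. On the active sides $R$ is bounded after time $t_1$. So \eqref{lin} and (P1) give $|w|\le C(t-t_1)N(t)$ up to time $t$. Apply Lemma \ref{stab} to $w/N(t)$, at the fixed scale of Remark \ref{fixed}. At Lebesgue points, and for $t$ near $t_1$, it gives
\[
|h(b_\pm(t))|\le C(t-t_1)^\gamma N(t)\le N(t)/2 .
\]
As before, $N(t)=0$ for $t$ slightly larger than $t_1$. This contradiction shows that $t_1=T$.
\end{proof}

\begin{remark}\label{alsoput}
The proof that (i) implies (ii) uses estimates on $R$, and the motion of the boundary, only on sides where $h$ may be non-zero. It therefore applies unchanged to the put, provided that $h=0$ between the strike and the barrier.
\end{remark}

\section{On the possible exercise boundaries of an ESO}

In this section the drift is zero, so $f=rg>0$. Let $\mathcal M$ be the class of regular diffusions in natural scale on $\mathcal I$ with both boundaries natural. Such a diffusion is a martingale \cite{Ko}. Its generator is $\frac d{dm}\frac d{dx}$, where the speed measure $m$ is locally finite and has full support. Atoms of $m$ are sticky points, and \eqref{sde} corresponds to $m(dx)=dx/a(x)$. Formula \eqref{prem} and Lemma \ref{verif} remain valid in $\mathcal M$.

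We build $m$ by an implicit time discretization. As in Carr's randomization \cite{Ca}, each step is a perpetual problem. Here its endpoints are prescribed, and we place at each endpoint the mass that makes it optimal.

\begin{lemma}\label{build}
Let $b_+$ and $-b_-$ be continuous and non-decreasing on $[0,\infty)$, zero only at $t=0$, and constant after $T$. Let $I_t=[b_-(t),b_+(t)]$ lie in the state space, and put $D_b=\{b_-(t)<x<b_+(t)\}$. Let $0\le t_0<T$ and let $m^0$ be a finite measure on $I_{t_0}$. Let $u^0,p^0\ge0$ be bounded and vanish outside $I_{t_0}$, with $u^0$ continuous and
\[
(u^0)''+\dirac=(p^0+ru^0+f)\,m^0 .
\]
Then the equation
\begin{equation}\label{weak}
v_{xx}+\dirac=(v_t+rv+f\chi)\,m\quad\text{for }t>t_0,\qquad v(t_0,\cdot)=u^0,
\end{equation}
has a solution $(m,v,\chi)$ with the following properties. The measure $m\ge m^0$ is finite, is carried by $I_T$, and equals $m^0$ in the interior of $I_{t_0}$. The function $v\ge0$ is Lipschitz, non-decreasing in $t$, and zero outside $D_b$. The function $\chi$ takes values in $[0,1]$, equals $1$ on $D_b$, and vanishes outside its closure. Moreover:
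\begin{enumerate}
\item[(a)] If $t_0=0$ and $\int_0^Tdt/|b_\pm|<\infty$, then $m(\{0\})=m^0(\{0\})$.
\item[(b)] If $p^0\le C\operatorname{dist}(\cdot,\mathbb R\setminus I_{t_0})$ and $|b_\pm(t)-b_\pm(t')|\ge c|t-t'|$ on $[t_0,T]$, then $m-m^0$ has a bounded density in the interior of $I_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_k=t_0+k\delta$. Given $m^{k-1},p^{k-1},u^{k-1}$, solve
\[
(p^k)''=\Big(\frac{p^k-p^{k-1}}\delta+rp^k\Big)m^{k-1}
\]
in the interior of $I_{t_k}$, with zero boundary values, and extend $p^k$ by zero. The maximum principle gives $0\le p^k\le\sup p^0$. The derivative of $p^k$ jumps by amounts $j^k_\pm\ge0$ at $b_\pm(t_k)$. Obtain $m^k$ from $m^{k-1}$ by adding atoms of size $\delta j^k_\pm/f$ at these two points, and put $u^k=u^{k-1}+\delta p^k$. Since $p^{k-1}$, $p^k$ and $u^k$ vanish at the new atoms, induction gives
\begin{equation}\label{disc}
(u^k)''+\dirac=(p^k+ru^k+f)\,m^k\qquad\text{on }\mathbb R .
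\end{equation}
As $u^k$ has compact support, the right side has total mass $1$. Hence $\int f\,dm^k\le1$ and $|(u^k)'|\le1$.

Let $\delta\to0$ along a subsequence. The linear interpolations of $u^k$ converge locally uniformly to a Lipschitz function $v$, and the measures $m^\infty=\lim_km^k$ converge weakly to some $m$. By Helly's theorem, the measures $m^{\lceil(t-t_0)/\delta\rceil}$ converge weakly to some $m_t\le m$, for every $t$. The measure $m_t$ is carried by $I_t$ and equals $m$ in its interior. So $m_t=\chi(t,\cdot)m$ with $\chi$ as stated. For $k\ge1$ we have $p^km^k=p^km^\infty$ and $u^km^k=u^km^\infty$. Summing \eqref{disc} over $k$ and passing to the limit therefore gives \eqref{weak}, integrated in time.

(a) Integrating \eqref{disc} against $x^+$ gives
\[
\sum_{i\le k}b_+(t_i)\,\delta j^i_+\le u^k(0)\le Ct_k\qquad\text{for all }k .
\]
Summation by parts with the non-increasing weights $1/b_+(t_i)$ yields
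\[
\sum_{i\le k}\delta j^i_+\le C\sum_{i\le k}\frac\delta{b_+(t_i)}\le C\int_0^{t_k}\frac{dt}{b_+(t)} .
\]
The same holds on the left. So the mass added in the interior of $I_t$ tends to $0$ with $t$, uniformly in $\delta$.

(b) By induction and the maximum principle, $p^k\le C(b_+(t_k)-x)^+$ with the same $C$ for all $k$, and similarly on the left. So each new atom has mass at most $C\delta$. Before time $T$, consecutive atoms on either side are at least $c\delta$ apart.
\end{proof}

\begin{theorem}\label{char}
Let $b_\pm:(0,T]\to\mathcal I$ satisfy $b_-<l<b_+$. There is a diffusion in $\mathcal M$ for which the ESO has continuation interval $(b_-(t),b_+(t))$ at every $t\in(0,T]$ if and only if
\begin{enumerate}
\item[(i)] $b_+$ and $-b_-$ are continuous and non-decreasing, with $b_\pm(0+)=l$; and
\item[(ii)] $\displaystyle\int_0^T\Big(\frac1{b_+(t)-l}+\frac1{l-b_-(t)}\Big)dt<\infty$.
\end{enumerate}
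In that case $m(\{l\})$ can be prescribed arbitrarily in $\big(0,\frac1{r(l-K)}\big)$.
\end{theorem}

\begin{proof}
{\bf Step 1: necessity of (i).} Monotonicity is clear. Nothing is gained in \eqref{prem} before $\tau_0$, so $u(t,\cdot)$ is maximal at $0$. The Markov property then gives
\begin{equation}\label{subadd}
u(t+s,x)\le u(t,x)+u(s,0).
\end{equation}
Since $u(s,0)\le E_0A_s\to0$ as $s\to0$, $u$ is continuous in $t$, and $b_\pm$ are left-continuous.

Jumps are excluded because $m$ has full support (compare \cite{DA}). Put $b_+(0)=0$, and suppose that $b_+(t_0)<x<b_+(t_0+)$. Let $\tau$ be the exit time from $(b_+(t_0),b_+(t_0+))$. The solution of $\psi''=m$ with minimum $\psi(x)=0$ is positive at both endpoints. So Dynkin's formula gives $P_x(\tau<\delta)\le CE_x[\tau\wedge\delta]$. With horizon $t_0+\delta$ it is optimal to continue until $\tau\wedge\delta$. As $u(t_0,\cdot)=0$ on the interval, \eqref{subadd} gives
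\[
0<u(t_0+\delta,x)\le u(\delta,0)P_x(\tau<\delta)-cE_x[\tau\wedge\delta].
\]
This is false for small $\delta$. The argument for $b_-$ is the same.

{\bf Step 2: necessity of (ii).} By \eqref{subadd}, $u(t,0)\ge t\,u(T,0)/(2T)$ for $t\le T$. Let $x=b_+(t)<z$, with $z$ close to $x$, and let $\tau$ be the exit time from $(0,z)$. Wait until $\tau\wedge t$, and continue optimally only if $0$ has been reached. This shows that
\[
0=u(t,x)\ge cE_x[(t-\tau)^+;X_\tau=0]-CE_x\tau\ge ct\,\frac{z-x}z-C'E_x\tau .
\]
The Green function of $(0,z)$ satisfies $G(x,y)\le y(z-x)/z$. Letting $z\downarrow x$, we obtain $t\le C\int_{(0,b_+(t)]}y\,m(dy)$. Therefore
\[
\int_0^T\frac{dt}{b_+(t)}=\int_0^\infty\big|\{t\le T:b_+(t)\le z\}\big|\frac{dz}{z^2}\le C\int_{(0,b_+(T)]}y\int_y^\infty\frac{dz}{z^2}\,m(dy)<\infty .
\]
The left side of the kink is treated in the same way.

{\bf Step 3: the construction.} Assume (i) and (ii), and extend $b_\pm$ as constants after $T$. Given $m_0\in(0,1/f(0))$, apply Lemma \ref{build} with
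\[
t_0=0,\qquad m^0=m_0\dirac,\qquad u^0=0,\qquad p^0=(1/m_0-f(0))1_{\{0\}} .
\]
By (a), $m(\{0\})=m_0$. We show that $v>0$ on $D_b$.

If $v(t,\cdot)\equiv0$, then integrating \eqref{weak} over $(0,t)\times\mathbb R$ gives $1\le\int_{I_t}f\,dm$. This is false for small $t$. As $v(t,\cdot)$ is convex on each half-line and has compact support, $v(t,0)>0$ for all $t>0$.

Fix $\delta>0$ and put $p=(v(t+\delta,x)-v(t,x))/\delta\ge0$. This Lipschitz function satisfies
\begin{equation}\label{hom}
p_{xx}=(p_t+rp)\,m\qquad\text{in }D_b .
\end{equation}
The comparison principle holds for \eqref{hom}, as one sees by testing with the positive part of a difference. For every sufficiently small $t_1>0$, we have $p(t_1,\cdot)\ge c$ on a short interval around $0$ inside $I_{t_1}$. Let $\varphi>0$ be the principal Dirichlet eigenfunction on this interval, with $\varphi''=-\lambda_1\varphi\,m$. Comparison with a small multiple of $e^{-(\lambda_1+r)t}\varphi$ shows that $p(t,0)>0$ for all $t\ge t_1$.

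Now let $(t_3,x_0)\in D_b$ with $x_0>0$, and choose $t_2<t_3$ with $x_0<b_+(t_2)$. Let $\psi$ solve $\psi''=(\lambda+r)\psi\,m$, with $\psi(0)=1$ and $\psi(b_+(t_2))=0$. The Picard series started at $b_+(t_2)$ has non-negative terms, the $n$th being $O((C\lambda)^n/n!^2)$. Hence $\psi(x_0)\ge ce^{-C\sqrt\lambda}$ for large $\lambda$. The function $\varepsilon(e^{\lambda(t-t_2)}\psi-1)$ is a subsolution of \eqref{hom}. For small $\varepsilon$ it lies below $p$ on the parabolic boundary of $(t_2,t_3]\times(0,b_+(t_2))$. For large $\lambda$ it is positive at $(t_3,x_0)$. Thus $v(t_3+\delta,x_0)>0$. The case $x_0<0$ is symmetric. Since $\delta$ is arbitrary and $D_b$ is open, $\{v>0\}=D_b$.

{\bf Step 4: verification.} Suppose that $m$ vanishes on an interval $(x_1,x_2)\subset(0,b_+(T))$, and choose $t$ with $b_+(t)\in(x_1,x_2)$. Then $\int_0^tv\,ds$ is affine on $(x_1,x_2)$ and vanishes near $x_2$. So it vanishes on the whole interval, contradicting Step 3. The left side is symmetric, so $m$ has full support in $I_T$. Extend it outside $I_T$ by the speed measure of a driftless geometric Brownian motion. This defines a diffusion in $\mathcal M$.

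The Laplace transform of \eqref{weak} in time is $-\hat v''+(\lambda+r)\hat v\,m=\lambda^{-1}\dirac-f\hat\chi\,m$. Since $\hat v$ has compact support,
\[
\hat v(\lambda,x)=\lambda^{-1}G_{\lambda+r}(x,0)-\int G_{\lambda+r}(x,y)f(y)\hat\chi(\lambda,y)\,m(dy),
\]
where $G_\lambda$ is the resolvent density of the diffusion. As $G_\lambda(x,0)=E_x\int_0^\infty e^{-\lambda s}dA_s$, this is the Laplace transform of \eqref{rep}. Lemma \ref{verif} now gives $v=u$.
\end{proof}

Combining the two theorems, we can also describe the possible boundaries within the class \eqref{sde}, after an arbitrarily short initial period.

\begin{corollary}\label{bilip}
Let $\Sigma$ be the class of volatilities that satisfy Assumption A with $\mu=0$, and (H) at $l$. Let $0<t_0<T$, and let $b_\pm:(0,T]\to\mathcal I$ agree on $(0,t_0]$ with the boundaries of some $\sigma_0\in\Sigma$. Then $b_\pm$ are the boundaries of some $\sigma\in\Sigma$ if and only if $b_+$ and $-b_-$ are Lipschitz on $[t_0,T]$, with derivatives bounded below by a positive constant. This $\sigma$ is a.e. unique on $(b_-(T),b_+(T))$.
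\end{corollary}

\begin{proof}
Necessity is Remark \ref{fixed}, and uniqueness is Theorem \ref{main}. For existence, let $u$ belong to $\sigma_0$. Apply Lemma \ref{build} with $u^0=u(t_0,\cdot)$, $p^0=u_t(t_0,\cdot)$ and $m^0=2\sigma_0^{-2}dx$ on $I_{t_0}$, and put $v=u$ for $t\le t_0$. By Lemma \ref{local}(i) and part (b), $m$ has a bounded density in the interior of $I_T$.

Define $p$ as in Step 3, with $\delta<t_0/2$. The following bounds are uniform in $\delta$. Lemma \ref{local}(ii) and the positivity of $u_t$ give $p(t_0/2,x)\ge c\operatorname{dist}(x,\mathbb R\setminus I_{t_0/2})$. The eigenfunction comparison then gives $p(t,0)\ge c$ on $[t_0/2,T]$. Since $b_+'$ and the density of $m$ are bounded, $\varepsilon(e^{k(b_+(t)-x)}-1)$ is a subsolution of \eqref{hom} for large $k$. Hence $p\ge c(b_+(t)-x)$ for $0\le x\le b_+(t)$ and $t_0/2\le t\le T$.

Integrate this in $t$, and integrate \eqref{weak} twice in $x$. For $b_+(t_0)\le x<b_+(t)$ and $t<T$, we get
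\[
c(b_+(t)-x)^2\le v(t,x)\le C(b_+(t)-x)\,m([x,b_+(t)]).
\]
The same holds on the left. So $v>0$ on $D_b$ up to time $T$, and the density of $m$ is also bounded below. Define $\sigma$ by $m=2\sigma^{-2}dx$ in the interior of $I_T$, taking $\sigma=\sigma_0$ on $I_{t_0}$ and outside that interior. Then $\sigma\in\Sigma$, and $v$ satisfies \eqref{obst} for $t<T$. It\^o's formula and Lemma \ref{verif} complete the proof.
\end{proof}

\begin{remark}
Theorem \ref{main} cannot be extended to all regular diffusions. By Theorem \ref{char}, every admissible pair of curves is produced by a continuum of diffusions that are sticky at $l$. We do not know whether (H) can be dropped when $\sigma$ and $1/\sigma$ are locally bounded.
\end{remark}

\begin{example}
For $\gamma>0$ and $T^\gamma<l$, the curves $l\pm t^\gamma$ are exercise boundaries in $\mathcal M$ exactly when $\gamma<1$. By Corollary \ref{bilip}, a boundary may have a dense set of corners in $[t_0,T]$, even when the volatility is locally bounded above and below.
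\end{example}

\section{On recovering the volatility from an American put with barrier}

The put has a single boundary $b=b_-$, while the volatility matters on both sides of the strike. Given the boundary, each side determines the other.

We use two classical results. The first is Titchmarsh's convolution theorem \cite{Ti}: for locally finite signed measures on $[0,\infty)$, the infimum of the support of a convolution is the sum of the infima of the supports. The second is Krein's correspondence \cite{KW,SSV}. Consider a diffusion on an interval with left endpoint $0$, killed at the right endpoint. Normalize its scale function by $S(0)=0$ and $S'(0)=1$, and put $\Phi(\lambda)=-\partial_xE_x[e^{-\lambda\tau_0}]\big|_{x=0+}$. Then $\Phi$ is a complete Bernstein function. It determines the length of the interval and the speed measure, both taken in natural scale.

\begin{theorem}\label{putthm}
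Consider the put \eqref{put} in two models with the same drift $\mu$. Let the volatilities $\sigma_1,\sigma_2$ satisfy Assumption A, and (H) at $q$. Suppose that the models have the same exercise boundary $b$ on $(0,T]$, for some $T>0$. Then
\[
\sigma_1=\sigma_2\text{ a.e. on }(b(T),q)\quad\Longleftrightarrow\quad\sigma_1=\sigma_2\text{ a.e. on }(q,d).
\]
\end{theorem}

\begin{proof}
The implication from right to left is Remark \ref{alsoput}. Assume now that the volatilities agree between $b(T)$ and the kink.

{\bf Step 1.} By \eqref{lin}, $w=u_1-u_2$ solves $\cP_2w=0$ on the left part of $J$, for $t\le T$. With the second diffusion killed on leaving $J$,
\[
0=w(t,b(T))=E_{b(T)}\big[e^{-r\tau_0}w(t-\tau_0,0);\ \tau_0\le t\big],\qquad t\le T .
\]
The law of $\tau_0$ charges every interval $(0,\varepsilon)$. By Titchmarsh's theorem, $w(\cdot,0)=0$ on $[0,T]$. Hence $w=0$ for $x\le0$. Since $w$ is locally $W^{1,2}_2$ across $0$, also $w_x(t,0)=0$ for a.e. $t\le T$. So the functions $\phi_i(t)=u_i(t,0)$ and $\zeta_i(t)=-\partial_xu_i(t,0+)$ do not depend on $i$ for $t\le T$.

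{\bf Step 2.} To the right of the kink, $u_i$ is a bounded solution of $\cP_iu_i=0$ for all $t>0$. It vanishes at $t=0$, and at the barrier if this is finite. Taking Laplace transforms gives $\hat\zeta_i(\lambda)=\Phi_i(\lambda+r)\hat\phi_i(\lambda)$.

The function $\Phi_i(\lambda+r)/\lambda$ is a Stieltjes function. It vanishes at infinity, because the speed measure has no atom at $0$. It is therefore the Laplace transform of a completely monotone function $n_i$, and $\int_0^t\zeta_i=(n_i*\phi_i)(t)$. By Step 1, $(n_1-n_2)*\phi_1=0$ on $(0,T)$. Since $\phi_1>0$, Titchmarsh's theorem gives $n_1=n_2$ on $(0,T)$. Completely monotone functions are analytic, so $n_1\equiv n_2$, and hence $\Phi_1\equiv\Phi_2$.

{\bf Step 3.} By Krein's correspondence, the speed measures $dx/(a_iS_i')$ have the same image $\tilde m$ under the scale functions $S_i$. Since $a_iS_i''+\mu S_i'=0$, both inverse functions $x_i=S_i^{-1}$ solve
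\[
x(y)=y+\int_0^y(y-z)\,\mu(x(z))\,\tilde m(dz).
\]
As $\mu$ is locally Lipschitz, Gronwall's inequality gives $x_1=x_2$. Thus $S_1=S_2$, and then $a_1=a_2$ a.e. between the strike and the barrier.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AJ} Alfonsi, A. and Jourdain, B. A call-put duality for perpetual American options. arXiv:math/0612648 (2006).
\bibitem{BB} Barles, G., Burdeau, J., Romano, M. and Sams{\oe}n, N. Critical stock price near expiration. {\em Math. Finance} 5 (1995), 77--95.
\bibitem{BK} Bukhgeim, A. L. and Klibanov, M. V. Global uniqueness of a class of multidimensional inverse problems. {\em Soviet Math. Dokl.} 24 (1981), 244--247.
\bibitem{Ca} Carr, P. Randomization and the American put. {\em Rev. Financ. Stud.} 11 (1998), 597--626.
\bibitem{CL} C\^arstea, C. I., Lassas, M., Lu, J., Oksanen, L. and Zhao, Z. An inverse free boundary problem. arXiv:2608.21153 (2026).
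\bibitem{CC} Chen, X. and Chadam, J. A mathematical analysis of the optimal exercise boundary for American put options. {\em SIAM J. Math. Anal.} 38 (2007), 1613--1641.
\bibitem{Ch} Chevalier, E. Critical price near maturity for an American option on a dividend-paying stock in a local volatility model. {\em Math. Finance} 15 (2005), 439--463.
\bibitem{DK} Dayanik, S. and Karatzas, I. On the optimal stopping problem for one-dimensional diffusions. {\em Stochastic Process. Appl.} 107 (2003), 173--212.
\bibitem{DA} De Angelis, T. From optimal stopping boundaries to Rost's reversed barriers and the Skorokhod embedding. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018), 1098--1133.
\bibitem{EH} Ekstr\"om, E. and Hobson, D. Recovering a time-homogeneous stock price process from perpetual option prices. {\em Ann. Appl. Probab.} 21 (2011), 1102--1135.
\bibitem{GS} Guo, X. and Shepp, L. Some optimal stopping problems with nontrivial boundaries for pricing exotic options. {\em J. Appl. Probab.} 38 (2001), 647--658.
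\bibitem{HK} Hobson, D. and Klimmek, M. Constructing time-homogeneous generalised diffusions consistent with optimal stopping values. {\em Stochastics} 83 (2011), 477--503.
\bibitem{HS} Huang, D. and Song, J. Some results on optimal stopping problems for one-dimensional regular diffusions. arXiv:1707.02524 (2017).
\bibitem{KWa} Karatzas, I. and Wang, H. A barrier option of American type. {\em Appl. Math. Optim.} 42 (2000), 259--279.
\bibitem{Ko} Kotani, S. On a condition that one-dimensional diffusion processes are martingales. {\em Lecture Notes in Math.} 1874, Springer, 2006, 149--156.
\bibitem{KW} Kotani, S. and Watanabe, S. Krein's spectral theory of strings and generalized diffusion processes. {\em Lecture Notes in Math.} 923, Springer, 1982, 235--259.
\bibitem{KS} Kruse, T. and Strack, P. An inverse optimal stopping problem for diffusion processes. {\em Math. Oper. Res.} 44 (2019), 423--439.
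\bibitem{Kr} Krylov, N. V. {\em Controlled Diffusion Processes.} Springer, 1980.
\bibitem{LSU} Lady\v zenskaja, O. A., Solonnikov, V. A. and Ural'ceva, N. N. {\em Linear and Quasi-linear Equations of Parabolic Type.} American Mathematical Society, 1968.
\bibitem{Li} Lieberman, G. M. {\em Second Order Parabolic Differential Equations.} World Scientific, 1996.
\bibitem{M} McConnell, T. R. The two-sided Stefan problem with a spatially dependent latent heat. {\em Trans. Amer. Math. Soc.} 326 (1991), 669--699.
\bibitem{PS} Peskir, G. and Shiryaev, A. {\em Optimal Stopping and Free-Boundary Problems.} Birkh\"auser, 2006.
\bibitem{SSV} Schilling, R. L., Song, R. and Vondra\v cek, Z. {\em Bernstein Functions: Theory and Applications}, 2nd edn. De Gruyter, 2012.
\bibitem{Ti} Titchmarsh, E. C. The zeros of certain integral functions. {\em Proc. London Math. Soc.} 25 (1926), 283--302.
\end{thebibliography}
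\end{document}
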